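\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Fpm}{\{-1,+1\}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathcal S}
\DeclareMathOperator{\bl}{bl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Divisibility of odd $J$-characteristics and a sharp threshold\\
for the unpaired runs of two-level designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q\ge3$ be odd, and consider a two-level design whose $J$-characteristics
vanish in all odd orders below $q$. Let $U$ be the number of runs left when all
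mirror-image pairs are deleted. Eendebak's divisibility theorem says that
$2^{q-1}$ divides $U$ if there are exactly $q$ factors. We treat an arbitrary
number of factors. Every odd-order $J$-characteristic is still divisible by
$2^{q-1}$, and if $U=K2^{q-1}>0$, then the binary expansion of $U$ has only
$O(K^92^K)$ blocks of ones. Hence, as $q\to\infty$, almost every integer below
$(1-\varepsilon)2^{q-1}\log_2q$ is excluded as a value of $U$. This threshold
is sharp: for large $q$, with replicated runs allowed and the number of factors
unrestricted, every even integer above $(1+\varepsilon)2^{q-1}\log_2q$ occurs.
The same arguments show that the largest integer which is not the volume of a
$t$-trade, with repeated blocks allowed, is $(1+o(1))2^t\log_2t$.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} two-level designs; $J$-characteristics;
even--odd designs; trades; spectral norm.

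\smallskip
\noindent\textbf{MSC 2020:} 05B15 (primary); 05B05, 62K15, 06E30 (secondary).

\section{Introduction}

Let $[n]=\{1,\dots,n\}$. We identify a two-level design on $n$ factors with the
function $f:\Fpm^n\to\Z_{\ge0}$ that counts how often each run is used, so the
run size is $N=\sum_xf(x)$. With $\chi_s(x)=\prod_{i\in s}x_i$, the signed
\emph{$J$-characteristics}~\cite{DengTang1999,Tang2001} of $f$ are
\[
  j_f(s)=\sum_xf(x)\chi_s(x),\qquad s\subseteq[n].
\]
We use the same notation for integer-valued functions of either sign. The design
has \emph{strength} $t$ if $j_f(s)=0$ for $1\le|s|\le t$, and it is
\emph{even--odd} if it has nonzero characteristics of odd order and of positive
even order. Its \emph{odd resolution} is the least odd $|s|$ with $j_f(s)\ne0$,
or $\infty$ if there is none. Deleting mirror-image pairs $\{x,-x\}$ for as long
as possible leaves
\[
  U=\tfrac12\sum_x|f(x)-f(-x)|\le N
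\]
\emph{unpaired runs}. The fold-over designs are those with $U=0$. Throughout,
$q\ge3$ is odd, and $\bl(a)$ is the number of maximal blocks of consecutive ones
in the binary expansion of a positive integer $a$.

Eendebak~\cite{Eendebak2026} proved that $2^{q-1}\mid j_f([q])$ for every design
on $q$ factors with odd resolution at least $q$. By projection he obtained
$N\ge2^{q-1}$ for all designs of odd resolution $q$, which settled a conjecture
from~\cite{ESVG2023}. His proof shows that $U=|j_f([q])|$ when $n=q$, so the
theorem also reads $2^{q-1}\mid U$. In this form it fails for larger $n$, where
for example $U=2^q-2$ is possible. We show that a strong restriction on the
binary digits of $U$ takes its place, and we find asymptotically the point at
which all restrictions other than parity end.

The question is equivalent to asking for the volumes of trades: by
Lemma~\ref{lem:reduce}, $U/2$ is the volume of a $t$-trade with $t=q-2$. The
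least positive volume is $2^t$~\cite{FranklPach1983,Hwang1986}. For trades
without repeated blocks, Krotov~\cite{Krotov2018} determined the volumes below
$2\cdot2^t$, and Ghorbani, Kamali, Khosrovshahi and Krotov~\cite{GKKK2020}
determined those below $2.5\cdot2^t$. We know of no published restriction beyond
that range. In the other direction, sums of the classical volumes $2^{t+1}-2^i$
give all integers from a point of order $t2^t$ onwards.

\paragraph{Main results.}
The first three statements hold for designs of odd resolution at least $q$ on
any number of factors.

\begin{enumerate}[nosep]
\item (Theorem~\ref{thm:divis}) $2^{q-1}\mid j_f(s)$ whenever $|s|$ is odd.
\item (Theorem~\ref{thm:digits}) If $U=K2^{q-1}>0$, then $\bl(U)\le CK^92^K$
      for an absolute constant $C$.
\item (Corollary~\ref{cor:main}) Only $2^{O(q/\log q)}$ integers below
      $2^{q-1}(\log_2q-11\log_2\log_2q)$ are values of $U$.
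\item (Theorem~\ref{thm:sharp}) If $\varepsilon>0$ and $q\ge q_0(\varepsilon)$,
      then every even integer above $(1+\varepsilon)2^{q-1}\log_2q$ is the value
      of $U$ for some design of odd resolution $q$. This design may have
      replicated runs, and its number of factors is not prescribed.
\end{enumerate}

\medskip
The first statement is elementary. Its role is to make $j_f/2^{q-1}$ an
integer-valued function of small spectral norm on the odd subsets, to which the
theory of Green and Sanders~\cite{GreenSanders2008,Sanders2019} applies. We do
not compute the constants in the other three statements, so they are informative
only for large $q$.

\section{Preliminaries}

For $d\ge1$, call $h:\Fpm^m\to\Z$ \emph{$d$-null} if $j_h(u)=0$ for all
$u\subseteq[m]$ with $|u|<d$. Put $\|h\|=\sum_y|h(y)|$, and let $\Sp_d$ be the
set of values of $\|h\|$ over all $m$ and all $d$-null $h$. These values are
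even, since $\sum_yh(y)=0$. In the language of~\cite{Krotov2018,GKKK2020}, a
$d$-null function is a $[d-1]$-trade of volume $\|h\|/2$.

\begin{lemma}[Reduction]\label{lem:reduce}
Let $d=q-1$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For a design $f$ on $n$ factors put $h(y)=f(y,1)-f(-y,-1)$, where
$y\in\Fpm^{n-1}$. Then $U=\|h\|$, and $j_f(s)=j_h(s\setminus\{n\})$ for odd
$|s|$. The design has odd resolution at least $q$ if and only if $h$ is
$d$-null.
\item Every $d$-null $h$ arises in this way from a design without mirror-image
pairs, and also from a design of strength $q-2$. If $j_h([d])\ne0$, then both
have odd resolution $q$ and the second is even--odd.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Group the runs into the pairs $(y,1)$, $(-y,-1)$, on which an odd character
takes opposite values. This gives the two identities. The map
$s\mapsto s\setminus\{n\}$ is a bijection from the odd subsets of $[n]$ to the
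subsets of $[n-1]$, and for odd $|s|$ we have $|s|<q$ exactly when
$|s\setminus\{n\}|<d$.

(b) For the first design take $f(y,1)=\max(h(y),0)$ and
$f(-y,-1)=\max(-h(y),0)$. For the second take $f(y,1)=f_0+h(y)$ and
$f(y,-1)=f_0$, where $f_0=\max|h|$. The second design satisfies
$j_f(s)=j_h(s\setminus\{n\})$ for all $s\ne\varnothing$. So it has strength
$q-2$, and $j_f([d])=j_f([d]\cup\{n\})=j_h([d])$.
\end{proof}

Thus the values of $U$ in odd resolution at least $q$ are exactly the elements
of $\Sp_{q-1}$.

Chandran, Gajjala and Meel~\cite{CGM2025} used the block count, together with
inclusion--exclusion, to bound the number of subcubes needed for a union of
prescribed size. The next lemma is their Observation~3.4.

\begin{lemma}[Blocks]\label{lem:blocks}
If a positive integer $a$ is a sum of $r$ numbers of the form $\pm2^p$ with
$p\in\Z$, then $\bl(a)\le r$.
\end{lemma}

\begin{proof}
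Scale by a power of two so that all terms are integers, and add the positive
terms first. Each addition or subtraction complements a range of consecutive
digits. It therefore creates at most two places where adjacent digits differ.
The expansion of $a$, padded with zeros on both sides, has $2\bl(a)$ such
places.
\end{proof}

Let $G$ be a finite vector space over $\mathbb F_2$. For $F:G\to\mathbb R$ and a
character $\chi$ of $G$, put $\widehat F(\chi)=\E_{u\in G}F(u)\chi(u)$. The
\emph{spectral norm} of $F$ is $\|F\|_A=\sum_\chi|\widehat F(\chi)|$. It is at
least $\max|F|$, and it does not increase when $F$ is restricted to a subspace.
For a subspace $V$, let $F*\mu_V$ be the function obtained by averaging $F$ over
each coset of $V$. Its transform is $\widehat F\,1_{V^\perp}$, so
\begin{equation}\label{eq:split}
  \|F\|_A=\|F*\mu_V\|_A+\|F-F*\mu_V\|_A .
\end{equation}
For $\epsilon<1/2$ we call $F$ \emph{$\epsilon$-almost integer-valued} if it is
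everywhere within $\epsilon$ of an integer-valued function, denoted $F_\Z$.

The following is Lemma~2.4 of Sanders~\cite{Sanders2019}, with his factor
$M^{2+o(1)}$ relaxed to $M^3$.

\begin{lemma}[Sanders]\label{lem:sanders}
There is an absolute constant $C_0\ge1$ with the following property. Let $M\ge2$
and $0<\epsilon,\eta\le e^{-C_0M}$. Suppose that $F$ is $\epsilon$-almost
integer-valued, $\|F\|_A\le M$ and $F_\Z\not\equiv0$. Then there is a subspace
$V$ such that $F*\mu_V$ is $(\epsilon+\eta)$-almost integer-valued,
$(F*\mu_V)_\Z\not\equiv0$, and $|\supp F_\Z|\le\eta^{-C_0M^3}|V|$.
\end{lemma}

We also need a weak form of a theorem of Nelson and
Norin~\cite{NelsonNorin2021}, for which we give the short contraction argument.
If $A$ is a set of nonzero vectors over $\mathbb F_2$, a \emph{claw} of $A$ is a
linearly independent set $I\subseteq A$ with $\langle I\rangle\cap A=I$.

\begin{lemma}[Claws]\label{lem:claw}
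If a finite set $A$ of nonzero vectors has no claw of size $r$, then
$\dim\langle A\rangle\le r\log_2(|A|+1)$.
\end{lemma}

\begin{proof}
We use induction on $|A|$, the empty set being trivial. Let $I$ be a maximal
claw. Singletons are claws, and so are subsets of claws, so $1\le|I|<r$. Let
$A'$ be the image of $A\setminus I$ modulo $\langle I\rangle$; it does not
contain $0$. For $b\in A\setminus I$, the set $I\cup\{b\}$ is independent but is
not a claw, so $b+\langle I\rangle$ contains a second element of $A$. Hence
$|A|+1\ge2(|A'|+1)$.

Choose a preimage in $A$ for each element of a claw of $A'$. These preimages
form a claw of $A$, because a sum of two or more of them has a nonzero image
outside $A'$. So $A'$ has no claw of size $r$, and
$\dim\langle A\rangle\le r+r\log_2(|A'|+1)\le r\log_2(|A|+1)$.
\end{proof}

\section{Divisibility and the digit theorem}

The case $n=q$ of the following statement is the theorem
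of~\cite{Eendebak2026}. The proof is the standard passage from $\pm1$ to $0/1$
coding.

\begin{theorem}[Divisibility of all odd characteristics]\label{thm:divis}
If $h$ is $d$-null, then $2^d\mid j_h(u)$ for every $u$. In particular, a design
of odd resolution at least $q$ has $2^{q-1}\mid j_f(s)$ whenever $|s|$ is odd.
\end{theorem}

\begin{proof}
Write $y_i=1-2b_i(y)$ with $b_i(y)\in\{0,1\}$. Then
\[
  j_h(u)=\sum_{w\subseteq u}(-2)^{|w|}\sum_yh(y)\prod_{i\in w}b_i(y).
\]
The inner sum is an integer. It is also a linear combination of the $j_h(w')$
with $w'\subseteq w$, so it vanishes if $|w|<d$. The statement on designs follows
from Lemma~\ref{lem:reduce}.
\end{proof}

We next describe the quotient $j_h/2^d$. The iteration in the proof below is that
of Sanders~\cite{Sanders2019}; compare also \cite[Theorem~10.1]{Sanders2020} for
the number of pieces. We add a bound on the dimension spanned by the support of
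each piece, which is what the digit count requires.

\begin{proposition}[Decomposition]\label{prop:decomp}
Let $F:G\to\Z$ have $\|F\|_A=K\ge1$. Then $F=F_1+\dots+F_l$ with $l\le K+1$,
where each $F_i$ is integer-valued and $|F_i|\le K+1$. Moreover there are
subspaces $V_i\subseteq V_i'$ with $\dim(V_i'/V_i)=O(K^7)$ such that $F_i$ is
constant on cosets of $V_i$ and vanishes outside $V_i'$.
\end{proposition}

\begin{proof}
Put
\[
  M=K+1,\quad r=\lceil3M^2\rceil+1,\quad
  \delta=\min(e^{-C_0M},2^{-r}),\quad \eta=2^{-M-2}\delta,\quad
  \epsilon_i=(2^{i+1}-1)\eta .
\]
Then $\log(1/\eta)=O(K^2)$ and $\epsilon_i=2\epsilon_{i-1}+\eta$, and
$\epsilon_i\le\delta$ for $i\le M+1$.

Start with $Q_0=F$. As long as $i\le M+1$ and $(Q_{i-1})_\Z\not\equiv0$, apply
Lemma~\ref{lem:sanders} to $Q_{i-1}$ with $\epsilon=\epsilon_{i-1}$. Call the
resulting subspace $V_i$, and set
\[
  P_i=Q_{i-1}*\mu_{V_i},\qquad Q_i=Q_{i-1}-P_i,\qquad F_i=(P_i)_\Z .
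\]
Inductively $P_i$ and $Q_i$ are $\epsilon_i$-almost integer-valued, and
\eqref{eq:split} gives $\|P_1\|_A+\dots+\|P_i\|_A+\|Q_i\|_A=K$. Since
$F_i\not\equiv0$, we have $\|P_i\|_A\ge1-\delta$. So the number $l$ of steps is
at most $K/(1-\delta)<M$, and the process stops because $(Q_l)_\Z\equiv0$. Now
$|F-\sum_iF_i|\le(l+1)\delta<1$, whence $F=\sum_iF_i$. Also
$|F_i|\le K+\delta\le M$, and $F_i$ is constant on cosets of $V_i$.

Fix $i$, and let $A$ be the set of nonzero elements of $G/V_i$ at which $F_i$ is
nonzero. On each coset in $A$, the average of $(Q_{i-1})_\Z$ has absolute value
at least $1-2\delta\ge1/2$. As $|(Q_{i-1})_\Z|\le M$, the coset contains at least
$|V_i|/(2M)$ points of $\supp(Q_{i-1})_\Z$. Therefore
\[
  |A|\le2M\eta^{-C_0M^3}=2^{O(K^5)} .
\]

Suppose that $A$ has a claw of size $r$. Lift its elements to $G$, and let $X$ be
the $r$-dimensional space spanned by the lifts. Cauchy--Schwarz and Parseval give
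$\|(P_i-F_i)|_X\|_A\le2^{r/2}\delta\le1$, so $\|F_i|_X\|_A\le M$. On the other
hand, $F_i|_X$ takes some value $c_0$ at $0$, nonzero integer values
$c_1,\dots,c_r$ at the lifts, and the value $0$ elsewhere. Hence
$\|F_i|_X\|_A=\E|\Xi|$, where $\Xi=\sum_{k=0}^rc_k\omega_k$ with independent
uniform signs $\omega_k$. H\"older's inequality and $\E\Xi^4\le3(\E\Xi^2)^2$ give
\[
  \E|\Xi|\ge\frac{(\E\Xi^2)^{3/2}}{(\E\Xi^4)^{1/2}}\ge\sqrt{r/3}>M,
\]
a contradiction. By Lemma~\ref{lem:claw}, $\dim\langle A\rangle=O(K^7)$. Take
$V_i'$ to be the preimage of $\langle A\rangle$ in $G$.
\end{proof}

\begin{theorem}[Digit theorem]\label{thm:digits}
There is an absolute constant $C\ge1$ such that, for every $d\ge1$, every
positive element $K2^d$ of $\Sp_d$ satisfies $K\ge1$ and
\[
  \bl(K2^d)\le CK^92^K .
\]
In particular, a design of odd resolution at least $q$ with $U=K2^{q-1}>0$
unpaired runs has $\bl(U)\le CK^92^K$, whatever its number of factors.
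\end{theorem}

\begin{proof}
Let $h:\Fpm^m\to\Z$ be $d$-null with $\|h\|=K2^d$. Let $G$ be the space of subsets
of $[m]$ under symmetric difference, and identify $y\in\Fpm^m$ with the character
$u\mapsto\chi_u(y)$ of $G$. By Theorem~\ref{thm:divis}, $F=2^{-d}j_h$ is
integer-valued. Walsh--Hadamard inversion gives $\widehat F=2^{-d}h$. Hence
$F\not\equiv0$ and $K=\|F\|_A\ge1$.

Apply Proposition~\ref{prop:decomp}. Let $X_i$ be a complement of $V_i$ in
$V_i'$, let $D=\max_i\dim X_i=O(K^7)$, and put $Y_i=V_i^\perp$. Taking transforms,
\[
  h=\sum_{i=1}^l\frac{2^d}{|Y_i|}\,p_i\,1_{Y_i},
  \qquad\text{where}\quad p_i=\sum_{u\in X_i}F_i(u)\chi_u .
\]
Each $p_i$ is integer-valued and bounded in absolute value by $(K+1)2^D$. It is
constant on the cosets of the subgroup $Y=(X_1+\dots+X_l)^\perp$, whose index is
at most $2^{lD}$.

Fix $i$ and a coset of $Y$. On this coset, $1_{Y_i}\sgn h$ is a function of the
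$l$ bits $1_{Y_1},\dots,1_{Y_l}$ with values in $\{0,\pm1\}$. By M\"obius
inversion it equals $\sum_{S\subseteq[l]}c_S1_{Y_S}$ there, where
$Y_S=\bigcap_{k\in S}Y_k$, $Y_\varnothing=\Fpm^m$, and the $c_S$ are integers with
$|c_S|\le2^l$. The coset meets $Y_S$ in either $0$ or $|Y\cap Y_S|$ points.
Summing over the cosets gives
\[
  \|h\|=\sum_yh(y)\sgn h(y)
  =\sum_{i=1}^l\sum_{S\subseteq[l]}a_{i,S}\,\frac{2^d\,|Y\cap Y_S|}{|Y_i|},
\]
with integers $a_{i,S}$ satisfying
$|a_{i,S}|\le2^{lD}(K+1)2^D2^l=2^{O(K^8)}$. Every fraction in this sum is a power
of two. Writing each $a_{i,S}$ in binary expresses $\|h\|$ as a sum of
$l2^l\cdot O(K^8)=O(K^92^K)$ signed powers of two, and Lemma~\ref{lem:blocks}
applies.
\end{proof}

\begin{corollary}[Run-size bound]\label{cor:runbound}
A design of odd resolution $q$ with $b=\bl(U)\ge2$ satisfies
\[
  N\ge U\ge2^{q-1}\bigl(\log_2b-9\log_2\log_2b-\log_2C\bigr).
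\]
For example, $U\equiv(2^q-2)/3\pmod{2^{q-1}}$ forces
$N\ge2^{q-1}(\log_2q-O(\log\log q))$ as $q\to\infty$.
\end{corollary}

\begin{proof}
Put $K=U/2^{q-1}$. Either $K>\log_2b$, or Theorem~\ref{thm:digits} gives
$b\le C(\log_2b)^92^K$. The bound holds in both cases. In the example the last
$q-1$ digits of $U$ are $1010\dots10$, so $b\ge(q-1)/2$.
\end{proof}

\section{Counting and the main corollary}

Few integers have few blocks, so the digit theorem excludes almost all values of
$U$ in a long initial range.

\begin{corollary}[Main corollary]\label{cor:main}
Over all designs of odd resolution at least $q$, on any number of factors, $U$
takes at most $2^{O(q/\log q)}$ values below
\[
  2^{q-1}\bigl(\log_2q-11\log_2\log_2q\bigr).
\]
The same count holds for the elements of $\Sp_{q-1}$ when $q$ is even.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:digits}, a positive element of $\Sp_{q-1}$ in this range has
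at most $b=Cq/(\log_2q)^2$ blocks. It has at most $2q$ binary digits. It is
determined by the places where adjacent digits of its padded expansion differ,
and these are at most $2b$ out of $2q+1$ places. So there are at most
$(2q+2)^{2b}=2^{O(q/\log q)}$ such elements.
\end{proof}

\section{Sharpness}

The range in Corollary~\ref{cor:main} is best possible up to a factor $1+o(1)$.

\begin{theorem}\label{thm:sharp}
Let $\varepsilon>0$, and let $d$ be sufficiently large in terms of
$\varepsilon$. Every even integer $U\ge(1+\varepsilon)2^d\log_2d$ equals $\|h\|$
for a $d$-null function $h$ with $j_h([d])\ne0$.

Consequently, if $q=d+1$ is odd, then $U$ is the number of unpaired runs of a
design of odd resolution $q$. The design can be chosen to have $N=U$, or
alternatively to be even--odd of strength $q-2$.
\end{theorem}

We build $h$ from overlapping copies of $\chi_{[d]}$, the function that
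corresponds under Lemma~\ref{lem:reduce} to the half-fraction on $q$ factors. A
\emph{cell} is the set of solutions $\xi\in\Fpm^d$ of a system of equations
$\lambda(\xi)=\lambda'(\xi)$, in which each side is one of
$\pm1,\pm\xi_1,\dots,\pm\xi_d$.

\begin{lemma}[Gluing]\label{lem:glue}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Sp_d$ is closed under addition. If $a\in\Sp_d$, then $a+2^d=\|h\|$ for a
$d$-null $h$ with $j_h([d])\ne0$.
\item If $A_1,\dots,A_k$ are cells, then
$(k+1)2^d-2|A_1\cup\dots\cup A_k|\in\Sp_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $d$-null functions $h_1,h_2$ on the same cube, put $h(y,1)=h_1(y)$ and
$h(y,-1)=h_2(y)$. Then $h$ is $d$-null and $\|h\|=\|h_1\|+\|h_2\|$. The case
$h_2=0$ lets us raise the number of variables, so a common cube can always be
arranged. For the second claim let $h_2$ be $\pm\chi_{[d]}$ on $\Fpm^d$, extended
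in this way. Then $j_h([d])=j_{h_1}([d])\pm2^d$, which is nonzero for at least
one of the signs.

(b) Define maps $\iota_0,\dots,\iota_k$ from $\Fpm^d$ to a larger cube. The first
$d$ coordinates of every $\iota_c(\xi)$ are $\xi$. For each $c\ge1$ and each
equation $\lambda=\lambda'$ of $A_c$ there is one more coordinate. It equals
$\lambda'(\xi)$ in $\iota_c(\xi)$ and $\lambda(\xi)$ in the other $k$ maps. Put
\[
  h=\sum_\xi\chi_{[d]}(\xi)\Bigl(1_{\{\iota_0(\xi)\}}
     -\sum_{c=1}^k1_{\{\iota_c(\xi)\}}\Bigr).
\]
A product of fewer than $d$ coordinates of $\iota_c(\xi)$ has the form
$\pm\chi_w(\xi)$ with $|w|<d$, and so is orthogonal to $\chi_{[d]}$. Thus $h$ is
$d$-null.

Suppose that $\xi$ lies in exactly $r$ of the cells. For these cells
$\iota_c(\xi)=\iota_0(\xi)$. The other $k-r$ points $\iota_c(\xi)$ differ from
$\iota_0(\xi)$ in disjoint nonempty sets of coordinates, so they are distinct.
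Hence $\xi$ contributes $|1-r|+k-r$ to $\|h\|$. This is $k+1$ if $r=0$ and $k-1$
otherwise.
\end{proof}

With $k=1$, part (b) gives the classical values
\begin{equation}\label{eq:classical}
  2^{d+1}-2^{p+1}\in\Sp_d\qquad(0\le p\le d).
\end{equation}
It also shows that the factor $2^K$ in the digit theorem is needed.

\begin{proposition}\label{prop:base}
If $k\ge2$ and $d\ge2^{k+1}$, then $\Sp_d$ contains a number $K2^d$ with
$k-1\le K\le k+1$ and $\bl(K2^d)\ge2^{K-2}-1$.
\end{proposition}

\begin{proof}
For $c=1,\dots,k$, let $A_c$ fix $2^c$ variables, using disjoint sets of
variables for different $c$. Lemma~\ref{lem:glue} gives $K2^d\in\Sp_d$ with
\[
  \frac K2=\frac{k-1}2+\prod_{c=1}^k\bigl(1-2^{-2^c}\bigr)
  =\frac{k-1}2+\sum_{a=0}^{2^k-1}\pm4^{-a}.
\]
For $2\le a<2^k$, the number $4^{a-1}K/2$ is at distance at least $1/6$ from
$\Z$. So the digits of $K/2$ in positions $2a-1,2a,2a+1$ after the binary point
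are not all equal. This gives $2^k-2$ distinct places where adjacent digits
differ, and hence at least $2^{k-1}-1$ blocks.
\end{proof}

For Theorem~\ref{thm:sharp} we must control nearly all $d$ digits independently,
with only about $\log_2d$ cells. Each digit will be controlled by one term of the
inclusion--exclusion formula for the union. The terms are addressed by a variant
of Berger's code~\cite{Berger1961}, and the data are stored by the table-lookup
device of Lupanov~\cite{Lupanov1958}.

\begin{proposition}[Prescribing the digits]\label{prop:switch}
Fix an integer $B\ge1$, and put $\ell=\lceil\log_2(B+1)\rceil$. For all
sufficiently large $d$ there are integers
\[
  k\le\frac{B+2\ell+2}{B}\log_2d+O_B(1),\qquad
  2\le E\le\frac2B\log_2d+O_B(1),
\]
an integer $c_0$, and signs $\theta_e$, such that each of the numbers
\[
  c_0+\sum_{E\le e<d-E}\theta_e\beta_e2^{d-e},\qquad\beta_e\in\{0,1\},
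\]
is the size of a union of $k$ cells in $\Fpm^d$.
\end{proposition}

\begin{proof}
\emph{Step 1: codewords.}
Let $R=2^B$, and let $\Gamma$ be the disjoint union of $\{0,\dots,B-1\}$ and a
set $\Gamma'$ of size $2\ell$. Since $\binom{2\ell}{\ell}\ge B+1$, we can choose
distinct $\ell$-subsets $\Gamma_0,\dots,\Gamma_B$ of $\Gamma'$. For $0\le a<R$,
write $a=\sum_{c\in P}2^c$ and define the \emph{codeword}
$S_a=P\cup\Gamma_{|P|}$. No codeword contains another. Call $S\subseteq\Gamma$
\emph{overfull} if it properly contains a codeword. A set that is not overfull
either is a codeword or contains none.

\emph{Step 2: windows.}
Put $\gamma=R+2^{|\Gamma|}$ and $W=4\ell\gamma$. Let $L$ be the largest integer
with $WR^L\le d/4$, and set
\[
  \tau=2(L-1)+4R,\qquad E_i=\tau+2^W+WR^{i-1},\qquad
  \rho_i=1+R+\dots+R^{i-1}\le2R^{i-1}.
\]
Take $d$ so large that $L\ge1$ and $\tau+2^W\le d/4$. Then $2E_i+WR^i\le d$ for
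$1\le i\le L$.

A \emph{window of level $i$} is a set of $WR^i$ consecutive integers in
$[E_i,d-E_i)$. For each $i<L$ take the first and the last window of level $i$.
They cover $[E_i,E_{i+1})$ and $[d-E_{i+1},d-E_i)$. Since $d<4R\cdot WR^L$, we can
cover $[E_L,d-E_L)$ by $4R$ windows of level $L$. We obtain windows
$I_1,\dots,I_\tau$ that cover $[E,d-E)$, where $E=E_1$. Let $i(\alpha)$ be the
level of $I_\alpha$.

\emph{Step 3: a labelled graph.}
The vertices of the graph are variables and the two constants $\pm1$. An edge
stands for the equation saying that its ends are equal. Each word $v$ of length
$1,\dots,L$ over $\{0,\dots,R-1\}$ has a variable $x_v$, and for the empty word we
put $x_\varnothing=1$. An \emph{$S$-path} is a path whose edges are labelled
bijectively by $S$ and whose interior vertices are new variables. For
$1\le i\le L$, the edges of level $i$ are as follows.
\begin{itemize}[nosep]
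\item For each word $v$ of length $i-1$ and each $a$, an $S_a$-path joins $x_v$
to its child $x_{va}$.
\item For each overfull $S$, an $S$-path joins $1$ to $-1$. We call it a
\emph{blocker}.
\item So far each label occurs at most $R^i+2^{|\Gamma|}\le\gamma R^{i-1}$ times
at level $i$. We add labelled edges joining new variables to $1$, until each
$c\in\{0,\dots,B-1\}$ occurs exactly $2^cWR^{i-1}$ times and each $c\in\Gamma'$
occurs exactly $\gamma R^{i-1}$ times.
\end{itemize}
The number of edges of level $i$ with a label in $S_a$ is then
\begin{equation}\label{eq:weight}
  (Wa+\ell\gamma)R^{i-1}.
\end{equation}

Outside the graph we use the variables $g_1,\dots,g_\tau$ and $z_1,\dots,z_W$,
and a variable $y_\psi$ for each map $\psi:\{0,\dots,W-1\}\to\Fpm$. Let
$\mathcal V_i$ consist of these and the variables on edges of level at most $i$.
No level introduces more variables than edges, so
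\[
  |\mathcal V_i|\le\tau+W+2^W+W(R^i-1)+2\ell\gamma\rho_i\le E_i+WR^i\le d .
\]
Add unused variables to $\mathcal V_L$ to bring the total to $d$.

\emph{Step 4: the cells.}
For each $\alpha$ let $\phi_\alpha$ be an arbitrary \emph{table}, which assigns a
map $\phi_\alpha(v):\{0,\dots,W-1\}\to\Fpm$ to every word $v$ of length
$i=i(\alpha)$. Put
\[
  \sigma_\alpha=\min I_\alpha-\bigl(\tau+2^W+R^i-1+\ell\gamma\rho_i\bigr).
\]
The expression in parentheses is at most $E_i$, so
$0\le\sigma_\alpha\le\min I_\alpha\le d-E_i-WR^i\le d-|\mathcal V_i|$. We define
three kinds of cells.
\begin{itemize}[nosep]
\item $A_{i,c}$, for $1\le i\le L$ and $c\in\Gamma$, is given by the edges of
level $i$ with label $c$, and by $g_\alpha=1$ for all $\alpha$ with
$i(\alpha)<i$.
\item $Z_\nu$, for $0\le\nu<W$, is given by $y_\psi=\psi(\nu)$ for all $\psi$, and
by the $\nu$ equations $z_1=1,\dots,z_\nu=1$.
\item $T_\alpha$, for $1\le\alpha\le\tau$, is given by $g_\alpha=-1$, by
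$g_{\alpha'}=1$ for $\alpha'\ne\alpha$, by setting $\sigma_\alpha$ chosen
variables outside $\mathcal V_{i(\alpha)}$ equal to $1$, and by the \emph{table
equations} $x_v=y_{\phi_\alpha(v)}$ for all words $v$ of length $i(\alpha)$.
\end{itemize}
There are $k=L(B+2\ell)+W+\tau$ cells. Since $L\le(\log_2d)/B$, both $k$ and $E$
satisfy the stated bounds.

\emph{Step 5: the size of the union.}
Let $\Omega$ be the union of all $A_{i,c}$ and $Z_\nu$; it does not depend on the
tables. The $T_\alpha$ are pairwise disjoint, so the union of all the cells has
size $|\Omega|+\sum_\alpha|T_\alpha\setminus\Omega|$.

Fix $\alpha$, and let $i=i(\alpha)$. The cell $T_\alpha$ is disjoint from
$A_{i',c}$ for $i'>i$. For $i'\le i$, the equations of $A_{i',c}$ on the variables
$g$ hold throughout $T_\alpha$. The $Z_\nu$ are pairwise disjoint. By
inclusion--exclusion, $|T_\alpha\setminus\Omega|$ is therefore a sum, with fixed
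signs, of the terms
\begin{equation}\label{eq:term}
  \Bigl|T_\alpha\cap Z\cap\bigcap_{i'=1}^i\ \bigcap_{c\in S^{(i')}}A_{i',c}\Bigr|,
\end{equation}
where $S^{(1)},\dots,S^{(i)}\subseteq\Gamma$ and $Z$ is the whole cube or one of
the $Z_\nu$. Call an edge of level $i'\le i$ \emph{selected} if its label lies in
$S^{(i')}$.

If some $S^{(i')}$ is overfull, then a whole blocker is selected, and
\eqref{eq:term} is zero. Suppose that none is overfull. Supersets of overfull
sets are overfull, so no whole blocker is selected. When $1$ and $-1$ are merged
into one ground vertex, the blockers are the only cycles of the graph. So the
selected edges form a forest. Their equations are consistent and independent, and
they leave one free sign for each component not containing the ground vertex.

In this forest each $x_v$ is connected to at most one of its children. Hence the
$R^i$ variables $x_v$ with $v$ of length $i$ lie in different components. For
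$v=a_1\dots a_i$, the variable $x_v$ is connected to the ground vertex exactly
when
\begin{equation}\label{eq:address}
  S^{(i')}=S_{a_{i'}}\qquad\text{for all }i'\le i,
\end{equation}
and then $x_v=1$.

The table equation of a word that fails \eqref{eq:address} determines the free
sign of its own component. It therefore halves the number of solutions, whatever
the table is. So \eqref{eq:term} can depend on the table only if some word $v$
satisfies \eqref{eq:address}. The table equation of this word reads
$y_{\phi_\alpha(v)}=1$. If $Z$ is the whole cube, this equation also halves the
count. If $Z=Z_\nu$, it is redundant when $\phi_\alpha(v)(\nu)=1$ and
contradictory otherwise. The term \eqref{eq:term} is then $2^{d-e}$ or $0$
respectively, where $e$ is the number of the other equations. By
\eqref{eq:weight},
\begin{align*}
  e&=\tau+\sigma_\alpha+(R^i-1)+(2^W+\nu)
     +\sum_{i'=1}^i(Wa_{i'}+\ell\gamma)R^{i'-1}\\
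   &=\min I_\alpha+\nu+W\sum_{i'=1}^ia_{i'}R^{i'-1}.
\end{align*}
As $(v,\nu)$ varies, $e$ takes each value in $I_\alpha$ once, and the entries
$\phi_\alpha(v)(\nu)$ can be chosen independently. Thus the size of the union is a
constant plus $\sum_\alpha\sum_{e\in I_\alpha}\pm\beta_{\alpha,e}2^{d-e}$, with
fixed signs and arbitrary $\beta_{\alpha,e}\in\{0,1\}$. For each $e\in[E,d-E)$
keep one window that contains $e$, and set $\beta_{\alpha,e}=0$ for the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $B$ with $(2\ell+10)/B\le\varepsilon/2$, and apply
Lemma~\ref{lem:glue}(b) to the unions of Proposition~\ref{prop:switch}. The
exponents $p=d-e$ that occur there are all but at most $2E$ of the numbers
$0,\dots,d-2$. For each missing $p$ we are free to add or omit the element
\eqref{eq:classical}. This produces elements of $\Sp_d$ that are at most
$(k+1+4E)2^d$ and are congruent to
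\[
  -2c_0+\sum_{p=0}^{d-2}\pm\beta'_p2^{p+1}\pmod{2^d},
\]
with fixed signs and arbitrary $\beta'_p\in\{0,1\}$. Different vectors $\beta'$
give different residues, as the least $p$ at which they differ shows. So all
$2^{d-1}$ even residues occur.

Every even $U\ge(k+2+4E)2^d$ is therefore an element of $\Sp_d$ plus a positive
multiple of $2^d$, and Lemma~\ref{lem:glue}(a) supplies $h$. For large $d$,
\[
  k+2+4E\le\Bigl(1+\frac{2\ell+10}B\Bigr)\log_2d+O_B(1)\le(1+\varepsilon)\log_2d .
\]
The statement on designs follows from Lemma~\ref{lem:reduce}(b).
\end{proof}

\begin{corollary}[The threshold]\label{cor:threshold}
As $q\to\infty$, the largest even integer that is not the number of unpaired runs
of any design of odd resolution $q$ is $(1+o(1))2^{q-1}\log_2q$. As $t\to\infty$,
the largest integer that is not the volume of a $t$-$(v,k)$ trade for any $v$ and
$k$, with repeated blocks allowed, is $(1+o(1))2^t\log_2t$.
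\end{corollary}

\begin{proof}
Theorem~\ref{thm:sharp} gives the upper bound. The interval of length $2^{q-1}$
just below the bound in Corollary~\ref{cor:main} contains $2^{q-2}$ even integers,
and only $2^{o(q)}$ of them lie in $\Sp_{q-1}$. This gives the lower bound. Both
arguments apply to $\Sp_d$ for either parity of $d$. Finally, the $t$-$(v,k)$
trades have the same volumes as the $[t]$-trades~\cite{Krotov2018,GKKK2020},
namely the halves of the elements of $\Sp_{t+1}$.
\end{proof}

The lower bounds apply in particular to designs without replicated runs and to
trades without repeated blocks. Our construction uses repetition, and we do not
know the threshold when repetition is forbidden.

\begin{thebibliography}{99}

\bibitem{Berger1961}
J.~M. Berger, A note on error detection codes for asymmetric channels,
\emph{Information and Control} 4 (1961), 68--73.

\bibitem{CGM2025}
L.~S. Chandran, R.~Gajjala and K.~S. Meel, CNFs and DNFs with exactly $k$
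solutions, arXiv:2506.07268 (2025).

\bibitem{DengTang1999}
L.-Y. Deng and B.~Tang, Generalized resolution and minimum aberration criteria
for Plackett--Burman and other nonregular factorial designs,
\emph{Statist. Sinica} 9 (1999), 1071--1082.

\bibitem{Eendebak2026}
P.~T. Eendebak, A divisibility theorem for odd $J$-characteristics of two-level
designs, arXiv:2607.09478 (2026).

\bibitem{ESVG2023}
P.~T. Eendebak, E.~D. Schoen, A.~R. Vazquez and P.~Goos, Systematic enumeration
of two-level even--odd designs of strength 3,
\emph{Comput. Statist. Data Anal.} 180 (2023), 107678.

\bibitem{FranklPach1983}
P.~Frankl and J.~Pach, On the number of sets in a null $t$-design,
\emph{European J. Combin.} 4 (1983), 21--23.

\bibitem{GKKK2020}
E.~Ghorbani, S.~Kamali, G.~B. Khosrovshahi and D.~S. Krotov, On the volumes and
affine types of trades, \emph{Electron. J. Combin.} 27 (2020);
arXiv:1810.02296.

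\bibitem{GreenSanders2008}
B.~Green and T.~Sanders, Boolean functions with small spectral norm,
\emph{Geom. Funct. Anal.} 18 (2008), 144--162.

\bibitem{Hwang1986}
H.~L. Hwang, On the structure of $(v,k,t)$ trades,
\emph{J. Statist. Plann. Inference} 13 (1986), 179--191.

\bibitem{Krotov2018}
D.~S. Krotov, On the gaps of the spectrum of volumes of trades,
\emph{J. Combin. Des.} 26 (2018), 119--126; arXiv:1811.00015.

\bibitem{Lupanov1958}
O.~B. Lupanov, On the synthesis of contact networks,
\emph{Dokl. Akad. Nauk SSSR} 119 (1958), 23--26.

\bibitem{NelsonNorin2021}
P.~Nelson and S.~Norin, The smallest matroids with no large independent flat,
\emph{Electron. J. Combin.} 28 (2021).

\bibitem{Sanders2019}
T.~Sanders, Boolean functions with small spectral norm, revisited,
\emph{Math. Proc. Cambridge Philos. Soc.} 167 (2019), 335--344;
arXiv:1804.04050, whose numbering we follow.

\bibitem{Sanders2020}
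T.~Sanders, Bounds in Cohen's idempotent theorem,
\emph{J. Fourier Anal. Appl.} 26 (2020); arXiv:1610.07092.

\bibitem{Tang2001}
B.~Tang, Theory of $J$-characteristics for fractional factorial designs and
projection justification of minimum $G_2$-aberration,
\emph{Biometrika} 88 (2001), 401--407.

\end{thebibliography}

\end{document}
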